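# The price of nestedness for exact binomial confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected length of the Clopper–Pearson interval exceeds that of the standard approximate intervals by about $1/n$. We ask how far the constant 1 can be lowered by nonrandomized confidence sets with guaranteed coverage. The constant is measured by its worst case over a compact range of proportions in $(0,1)$, in the limit superior as $n\to\infty$. If the sets are nested in the confidence level and the range has $1/2$ in its interior, then at almost every level it cannot be lowered at all. We also find the local minimax constant for nested sets around every proportion and level, and show that the exact score interval attains it. A single level behaves differently. We construct exact 95 % intervals whose constant is below $0.517$ on any given compact range, and prove that $1/2$ is unattainable on ranges with $1/2$ in their interior.

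**Keywords:** Binomial distribution; Clopper–Pearson interval; expected length; lower bound; minimax; nested confidence intervals.

## 1 Introduction

A confidence interval for a binomial proportion $p$ is called exact if its coverage never falls below $1-\alpha$. The guarantee is paid for in length. Thulin (2014) showed that the interval of Clopper and Pearson (1934) is longer in expectation than the Jeffreys, Wilson and Agresti–Coull intervals by $n^{-1}+O(n^{-3/2})$, whatever the values of $p$ and $\alpha$. This is the cost of one exact method. It leaves open how much of the cost is unavoidable.

Shorter exact intervals have been proposed by Sterne (1954), Crow (1956), Blyth and Still (1983), Casella (1986) and Schilling and Doi (2014), among others. Their optimality properties concern total length or set inclusion at a fixed level. Blaker (2000) showed that the shortest intervals need not be nested, so that raising the confidence level can remove points from the interval, and he proposed a nested improvement of the Clopper–Pearson interval. Thulin (2014) suggested that any gain in length is tied to a loss of nestedness, connectedness or monotonicity. Thulin and Zwanzig (2017) then proved optimality of the Clopper–Pearson interval within an equal-tailed class, and showed that its usual competitors are not strictly nested. We know of no earlier result that determines how much worst-case expected length is lost to nestedness itself.

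Our first contribution is such a result. For every nested family of nonrandomized exact confidence sets and almost every $\alpha$, the worst-case excess length near $p=1/2$ is at least $(1-o(1))/n$ along a sequence of sample sizes. The sets need not be connected, equal-tailed or strictly nested. In this sense Thulin's constant is the best possible. We also give the local minimax constant for nested families around each pair $(p,\alpha)$.

Our second contribution is a construction showing that nestedness is responsible for about half of this constant. At each of the levels 90 %, 95 % and 99 %, the excess can be brought below $0.524/n$ for large $n$, uniformly over any compact range of proportions in $(0,1)$. The natural guess $1/(2n)$ cannot be reached uniformly around $p=1/2$.

Section 2 gives definitions. Nested families are treated in Section 3 and single levels in Section 4. Section 5 discusses the scope of the results, and the appendix contains the proofs.

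## 2 Binomial confidence methods

### 2.1 Exactness, nestedness and cost

Let $X\sim \mathrm{Bin}(n,p)$ and $q=1-p$, and let $z$ be the upper $\alpha/2$ quantile of the standard normal distribution. A confidence set $\mathcal C_{n,\alpha}(X)\subset[0,1]$ is always a nonrandomized function of $X$, with $\{(\theta,\alpha):\theta\in\mathcal C_{n,\alpha}(x)\}$ measurable. Its acceptance regions are
$$A(\theta,z)=\{x:\theta\in \mathcal C_{n,\alpha}(x)\}.$$
It is *exact* if $P_\theta(X\in A(\theta,z))\ge1-\alpha$ for all $\theta$. A family indexed by $\alpha\in(0,1)$ is *nested* if $\mathcal C_{n,\alpha'}(x)\subset \mathcal C_{n,\alpha}(x)$ whenever $\alpha<\alpha'$.

With $|\mathcal C|$ denoting Lebesgue measure, we define the *cost*
$$c_n(p,\alpha)=n\Big(E_p|\mathcal C_{n,\alpha}(X)|-2z\sqrt{pq/n}\Big).$$
The cost tends to 0 for the three approximate intervals named above (Brown, Cai and DasGupta, 2002). It tends to 1 for the Clopper–Pearson interval (Thulin, 2014), uniformly on compact sets; see the remark after Lemma 4.

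### 2.2 The exact score interval

The *monotone hull* of a confidence set is
$$\big[\inf\{\theta:\max A(\theta,z)\ge x\},\ \sup\{\theta:\min A(\theta,z)\le x\}\big].$$
Its limits are nondecreasing in $x$, and it inherits exactness and nestedness. By the *exact score interval* (see Agresti and Min, 2001) we mean the monotone hull obtained from
$$A(\theta,z)=\{x:P_\theta(|X-n\theta|\ge|x-n\theta|)>\alpha\}.$$
It is exact and nested.

### 2.3 Rounding

Write
$$\sigma(\theta)=\sqrt{n\theta(1-\theta)},\qquad K(\theta,z)=2z\sigma(\theta),\qquad s(v)=\lceil v\rceil-v .$$
An exact acceptance region needs at least $K-o(1)$ points, and the number of points is an integer. The rounding error $s(K)$ has mean $1/2$ and supremum 1. These two numbers govern the results below.

## 3 Nested intervals

### 3.1 The Clopper–Pearson interval is minimax

**Theorem 1.** *For each $n$, let $(\mathcal C_{n,\alpha})_{0<\alpha<1}$ be a nested family of exact confidence sets.*

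*(a) For every $z_0>0$,*
$$\liminf_{n\to\infty}\ \sup\big\{c_n(p,\alpha):\ |p-\tfrac12|\le n^{-1/9},\ z_0\le z\le z_0+2n^{-1/2}\big\}\ge1 .$$

*(b) For Lebesgue-almost every $\alpha$,*
$$\limsup_{n\to\infty}\ \sup_{|p-1/2|\le n^{-1/9}}c_n(p,\alpha)\ge1 .$$

The Clopper–Pearson interval attains both bounds. The theorem applies, for instance, to the intervals of Sterne and Blaker and to all their nested exact refinements.

The idea is that $K$ is stationary in $\theta$ at $1/2$. A change of order $n^{-1/2}$ in the level therefore brings the rounding error close to 1 for all nearby $\theta$ at once. A method designed for one level can move this excess to other proportions. A nested family would have to do so for many adjacent levels using almost the same acceptance regions.

### 3.2 The cost at other proportions

Let $\nu=z(1-2p)$, and let $\xi$ have the distribution $\frac12N(-z,1)+\frac12N(z,1)$. Define
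$$\Gamma(p,\alpha)=\sup_v E\,s(v+\nu\xi).$$
Then $\Gamma(1/2,\alpha)=1$. For $p\ne1/2$, the Fourier series of $s$ gives
$$\Gamma(p,\alpha)=\frac12+\max_v\sum_{k\ge1}\frac{e^{-2\pi^2k^2\nu^2}\cos(2\pi k\nu z)}{\pi k}\,\sin(2\pi kv). \tag{1}$$
The first two coefficients cannot both vanish, so $1/2<\Gamma<1$ when $p\neq 1/2$. The function $\Gamma$ is continuous. At $p=1/2$ this is seen by taking $v=|\nu|^{1/2}$.

**Theorem 2.** *Fix $p_0,\alpha_0\in(0,1)$, and let $\mathcal N_n$ be the set of $(p,\alpha)$ with $|p-p_0|\le n^{-1/9}$ and $|\alpha-\alpha_0|\le n^{-1/9}$.*

*(a) Every sequence of nested families of exact confidence sets satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal N_n}c_n\ge\Gamma(p_0,\alpha_0).$$

*(b) The exact score interval satisfies $c_n\le\Gamma+o(1)$ uniformly on compact subsets of $(0,1)^2$. It therefore attains the bound in (a) at every $(p_0,\alpha_0)$.*

At the 95 % level, $\Gamma$ is approximately $0.83$, $0.61$ and $0.502$ at $p=0.49$, $0.45$ and $0.40$. The Clopper–Pearson interval is locally minimax among nested families precisely at $p=1/2$.

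## 4 Intervals for a single level

### 4.1 Expected length

Now fix $\alpha$ and impose no relation between levels. For a compact interval $I\subset(0,1)$, let
$$V(I,\alpha)=\limsup_{n\to\infty}\ \inf_{\mathcal C\text{ exact}}\ \sup_{p\in I}c_n(p,\alpha).$$
Let $V(p,\alpha)$ be the limit of $V([p-\varepsilon,p+\varepsilon],\alpha)$ as $\varepsilon\downarrow0$. Let $b(p)$ be the denominator of $2z^2(1-2p)$ in lowest terms, with $b(p)=\infty$ if this number is irrational.

**Theorem 3.** *For all $\alpha,p\in(0,1)$ and every compact interval $I\subset(0,1)$,*
$$V(I,\alpha)\le\frac12+\frac1{16z^2}+\sum_{k\ge1}\frac{e^{-2\pi^2k^2z^2/9}}{\pi k}, \tag{2}$$
$$V(p,\alpha)\le\frac12+\frac1{72z^2pq\,b(p)^3}. \tag{3}$$
*Both bounds remain true if the infimum is restricted to intervals whose limits are nondecreasing in $x$.*

The right side of (2) is below $0.524$, $0.517$ and $0.510$ at the levels 90 %, 95 % and 99 %.

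The construction moves the acceptance regions off centre. This transfers length between outcomes and evens out the rounding errors. A displacement by $h$ points requires about $zh^2/\sigma$ additional points in the region. The displacements needed are of order at most $n^{1/4}$, and they reach this order only near proportions with $b(p)<\infty$.

### 4.2 A lower bound

At $p=1/2$, some loss of this kind is unavoidable.

**Theorem 4.** *For all $\alpha,p\in(0,1)$ we have $V(p,\alpha)\ge1/2$. Moreover, $V(1/2,\alpha)>1/2$.*

Theorems 3 and 4 together give the following.

**Corollary 1.** *If $2z^2(1-2p)$ is irrational, then $V(p,\alpha)=1/2$. If a compact interval $I\subset(0,1)$ has $1/2$ in its interior, then*
$$\tfrac12<V(I,0.05)<0.517 .$$

### 4.3 Sample size

Suppose that $c_n(p,\alpha)\le\gamma+o(1)$. Solving $2z\sqrt{pq/n}+\gamma/n=d$ shows that, as $d\to0$, an expected length of at most $d$ is obtained with
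$$n=\frac{4z^2pq}{d^2}+\frac{2\gamma+o(1)}{d}$$
observations. The Clopper–Pearson interval thus needs about $2/d$ more observations than an approximate interval. At the 95 % level, Theorem 3 reduces this to less than $1.04/d$ for small $d$, uniformly over $p\in I$.

## 5 Discussion

### 5.1 One level or all levels?

The exceptional null set in Theorem 1(b) cannot be removed. Use a 95 % interval from Theorem 3 for all $\alpha\ge0.05$, and $[0,1]$ for smaller $\alpha$. This family is nested and exact, and its cost at $\alpha=0.05$ is eventually below $0.517$ on $I$. Theorem 1 says that no nested family can beat the constant 1 on a set of levels of positive measure. This matters whenever intervals are obtained by inverting a single $p$-value function, since they are then automatically nested.

### 5.2 Conclusions

In the worst-case sense of Theorem 1, the $1/n$ cost of the Clopper–Pearson interval is optimal among nested families. For a single conventional level, almost half of it can be saved, but not a full half.

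These statements are asymptotic and concern proportions bounded away from 0 and 1. The construction in Theorem 3 is not tuned for small samples. We have not determined $V(p,\alpha)$ exactly when $2z^2(1-2p)$ is rational.

## Appendix: Proofs

Levels are indexed by $z$, and $n$ is large. Estimates are uniform for $\theta$ and $z$ in compact subsets of $(0,1)$ and $(0,\infty)$. The letters $C,c$ denote positive constants. *Negligible* means $O(n^{-a})$ for every $a$. For a function $m$ on the integers, $m(A)=\sum_{x\in A}m(x)$.

The identity of Ghosh (1961) and Pratt (1961), an instance of Fubini's theorem, gives
$$F(p,z):=c_n(p,\alpha)+K(p,z)=n\int_0^1P_p(A(\theta,z))\,d\theta. \tag{4}$$
Our lower bounds follow the classical method of averaging (4) over a prior.

For given $\theta$, put $\sigma=\sigma(\theta)$ and $y=(x-n\theta)/\sigma$. The *window* is the set of $x$ with $|y|\le\log n$, and $A^\circ$ is the part of $A$ in the window. By Hoeffding's inequality, an exact region has $P_\theta(A^\circ)\ge1-\alpha-1/n$. Let $R_N$ consist of the $N$ integers nearest to $n\theta$, with ties broken to the left. Finally, put
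$$\delta=n^{-1/8},\qquad \tau=n^{-1/10},\qquad r_n=n^{-1/2}\log^2n .$$

**Lemma 1.** *Let $S$ consist of $N=K+O(1)$ consecutive integers with midpoint $n\theta+h$, where $h=O(n^{1/4})$. Then, with $\phi$ the standard normal density,*
$$P_\theta(S)=1-\alpha+\frac{\phi(z)}\sigma\Big\{N-K-\frac{zh^2}\sigma+O\Big(\frac{1+|h|}\sigma\Big)\Big\}.$$

*Proof.* For bounded $y$, Stirling's formula gives
$$P_\theta(x)=\frac{\phi(y)}\sigma\Big\{1+\frac{(1-2\theta)(y^3-3y)}{6\sigma}\Big\}+O(\sigma^{-3}). \tag{5}$$
By the midpoint rule, the sum over $S$ equals the corresponding integral between $y=(h\pm N/2)/\sigma$, up to $O(\sigma^{-2})$. The odd term contributes $O(|h|/\sigma^2)$. Expanding the normal integral about the endpoints $\pm z$ gives the result, since $h^4/\sigma^4=O(\sigma^{-2})$. ∎

The next lemma says that an exact region with few points must nearly coincide with $R_N$.

**Lemma 2.** *Let $A$ lie in the window, with $P_\theta(A)\ge1-\alpha-1/n$, and let $|N-K|\le2$. For a suitable $C$,*
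$$\mathcal E:=|A|-K+C/\sigma\ge1/\sigma .$$
*If $m_0>0$ and $|m(x)/m_0-1|\le\epsilon(1+|y|)$ on the window, then*
$$m(A)-m(R_N)\ge m_0\Big\{|A|-N-C\epsilon\big(\sqrt{\sigma\mathcal E}+\mathcal E\log n\big)\Big\}. \tag{6}$$
*In particular, if $\epsilon\le n^{-1/3}$ and $|A|\ge N$, then $m(A)\ge m(R_N)-o(m_0)$.*

*Proof.* Put $\rho(x)=\sigma P_\theta(x)/\phi(z)$ and $d(x)=\big||x-n\theta|-z\sigma\big|$. Use (5) for $|y|\le z+2$, and monotonicity of the binomial probabilities further out. Once $d(x)$ exceeds a constant,
$$\rho-1\ge c\min(1,d/\sigma)\ \text{ on }R_N,\qquad 1-\rho\ge c\min(1,d/\sigma)\ \text{ off }R_N .$$
At the $O(1)$ remaining points, $\rho=1+O(1/\sigma)$. By Lemma 1,
$$K-N-O(1/\sigma)\le\rho(A)-\rho(R_N)=|A|-N-\sum_{A\setminus R_N}(1-\rho)-\sum_{R_N\setminus A}(\rho-1).$$
Hence
$$c\sum_{A\triangle R_N}\min(1,d/\sigma)\le|A|-K+O(1/\sigma),$$
which proves the first claim.

It also shows that $A\triangle R_N$ has at most $C\mathcal E$ points with $d\ge\sigma$. Any $j$ distinct integers have $\sum d\ge j^2/8-j$, so it has at most $C\sqrt{\sigma\mathcal E}$ points with $d<\sigma$. Thus
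$$\sum_{A\triangle R_N}(1+|y|)\le C\big(\sqrt{\sigma\mathcal E}+\mathcal E\log n\big),$$
and (6) follows. For the last claim, note that $\mathcal E\le|A|-N+3$ and $n^{-1/3}\sqrt\sigma\to0$. ∎

For a weight $w$ on $(0,1)$, define
$$\tilde w(x)=n\int_0^1w(p)P_p(x)\,dp=\frac n{n+1}E\,w(B_x),\qquad B_x\sim \mathrm{Beta}(x+1,n-x+1).$$
For $x$ in the window,
$$E(B_x-\theta)^2\le \frac{C(1+y^2)}n,\qquad P(|B_x-\theta|>r_n)\le Ce^{-c\log^4n}. \tag{7}$$
The second bound follows from Hoeffding's inequality, since $B_x$ is a uniform order statistic.

**Lemma 3.** *Let $w(p)=1/\cosh((p-p_0)/\delta)$ and $\Theta=\{\theta:|\theta-p_0|\le\delta\log^2n\}$. Then $w$ is negligible off $\Theta$. For $\theta\in\Theta$, $x$ in the window and $N=O(\sigma)$,*
$$\tilde w(x)=w(\theta)\{1+o(n^{-1/3})\},\qquad \tilde w(R_N)=w(\theta)\{N+o(1)\}.$$

*Proof.* Off $\Theta$ we have $w\le 2e^{-\log^2n}$. On $\Theta$ we have $w\ge e^{-\log^2n}$, so by (7) the event $|B_x-\theta|>r_n$ can be ignored. Also $|w'|\le w/\delta$ and $|w''|\le w/\delta^2$. The first estimate follows from $r_n/\delta=o(n^{-1/3})$.

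For the second, expand $w$ about $\theta$. Since $EB_x-\theta=(x-n\theta+1-2\theta)/(n+2)$ and $\sum_{R_N}(x-n\theta)=O(N)$, the total error is $O(w(\theta)N/(n\delta^2))=o(w(\theta))$. ∎

**Proof of Theorem 1.** (a) Take $w$ and $\Theta$ from Lemma 3 with $p_0=1/2$. On $U=\{p:|p-1/2|\le n^{-1/9}\}$, define
$$M(p)=\lceil K(p,z_0)-\tau\rceil,\qquad z(p)=\frac{M(p)+\tau}{2\sigma(p)}\in[z_0,z_0+2n^{-1/2}].$$
For $\theta\in\Theta$, define
$$N(\theta)=1+\min_{|p-\theta|\le r_n}M(p),\qquad z^-(\theta)=\frac{N(\theta)-1+\tau/2}{2\sigma(\theta)} .$$
Since $\sigma'(1/2)=0$, for $|p-\theta|\le r_n$ we have
$$|K(p,z)-K(\theta,z)|=O(\delta\log^4n)=o(\tau).$$
Hence $z(p)\ge z^-(\theta)$. By nestedness, $A(\theta,z(p))$ contains the set $A_\theta=A^\circ(\theta,z^-(\theta))$, which does not depend on $p$. Lemma 2 gives $|A_\theta|>N(\theta)-1$, so $|A_\theta|\ge N(\theta)$. By (4), (7) and Lemmas 2 and 3,
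$$\int_Uw(p)F(p,z(p))\,dp\ge\int_\Theta\tilde w(A_\theta)\,d\theta-o(\delta)\ge\int_\Theta w(\theta)N(\theta)\,d\theta-o(\delta).$$

We always have $N(\theta)\ge M(\theta)$, and $N(\theta)=M(\theta)+1$ unless $\theta$ is within $r_n$ of a jump of $M$. There are $O(\sqrt n\,\delta^2\log^4n)$ relevant jumps, so the exceptional set has measure $O(\delta^2\log^6n)=o(\delta)$. Finally, $K(p,z(p))=M(p)+\tau$ and $\int_U w\asymp\delta$. The $w$-average of the cost at $(p,z(p))$ is therefore at least $1-o(1)$.

(b) Suppose that the claim fails. Then there are $\varepsilon>0$, $n_0$ and a set $S$ of positive measure such that $\sup_{p\in U}c_n\le1-\varepsilon$ for all $z\in S$ and $n\ge n_0$. Let $z_0$ be a density point of $S$.

Every $z\in[z_0,z_0+2n^{-1/2}]$ has a point $z'\in S$ with $0\le z'-z=o(n^{-1/2})$, uniformly in $z$. Nestedness gives $F(p,z)\le F(p,z')$, while $K(p,z')-K(p,z)=o(1)$. The cost at every such $z$ is thus at most $1-\varepsilon+o(1)$ on $U$, contradicting (a). ∎

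For the remaining proofs we reparametrize by
$$\theta(t)=\sin^2(\beta t),\qquad\beta=\arctan(z/\sqrt n),\qquad 0<\beta t<\pi/2 .$$
In this coordinate $K(t)=z\sqrt n\sin(2\beta t)$, and
$$(n\theta)'\asymp\sqrt n,\qquad K'=2z^2(1-2\theta)+O(1/n),\qquad K''\sim-8z^3\sigma/n,\qquad K'''=O(1/n). \tag{8}$$
Moreover, $n\theta(t)\pm K(t)/2=n/2-\frac12\sqrt{n^2+nz^2}\cos(2\beta t\pm\beta)$, so
$$n\theta(t)+K(t)/2=n\theta(t+1)-K(t+1)/2. \tag{9}$$
Thus the limits of a Wilson interval are one unit apart in $t$. For a function $f$ of $t$, write $\bar f(t)=\{f(t-\frac12)+f(t+\frac12)\}/2$. Define $t_x$ by $\theta(t_x)=x/n$.

**Lemma 4.** *Let $I,I'\subset(0,1)$ be compact intervals, with $I$ in the interior of $I'$. Let $e,h$ be smooth functions of $t$, and put*
$$D(t)=\bar e(t)-h(t+\tfrac12)+h(t-\tfrac12).$$
*Assume that $e,e',D,D'=O(1)$ and $h,h'=O(n^{1/4})$. Suppose that the acceptance regions are the bands*
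$$\{x:|x-n\theta-h|\le(K+e)/2\} \tag{10}$$
*for $\theta\in I'$, and lie within $O(\sqrt n)$ of $n\theta$ for other $\theta$. Then the confidence set and its monotone hull both have cost $E_pD(t_X)+o(1)$, uniformly for $p\in I$. The same holds with strict inequality in (10). Furthermore, for a fixed smooth function $g$ of period 1,*
$$E_p\,\overline{g\circ K}(t_X)=E\,g(K(p,z)+\nu\xi)+o(1). \tag{11}$$

Expectations here may be restricted to $X/n$ in a small fixed neighbourhood of $I$, since the complementary event has exponentially small probability.

*Proof.* The edges $a_\pm=n\theta+h\pm(K+e)/2$ of the band have positive derivatives of order $\sqrt n$. For $x/n$ near $I$, the set and its hull are therefore both the interval from $\theta(t_-)$ to $\theta(t_+)$, where
$$a_+(t_-)=x=a_-(t_+).$$
By (9), $a_-(t_-+1)-a_+(t_-)=-D(t_-+\frac12)=O(1)$. Hence $t_+=t_-+1+O(n^{-1/2})$.

Adding the two equations for $x$ shows that $t_x=t_-+\frac12+O(n^{-1/4})$. Subtracting them gives
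$$\begin{aligned}n|\mathcal C(x)|&=\tfrac12\{(K+e)(t_-)+(K+e)(t_+)\}-h(t_+)+h(t_-)\\&=K(t_x)+D(t_x)+O(n^{-1/4}).\end{aligned}$$
Taylor expansion gives $E_pK(X/n,z)=K(p,z)+O(n^{-1/2})$, which proves the first claim.

With $Z_n=(X-np)/\sigma(p)$, Taylor expansion also gives
$$K(t_X\pm\tfrac12)=K(p,z)+\nu(Z_n\pm z)+O\big((1+Z_n^2)n^{-1/2}\big).$$
Now (11) follows from the Berry–Esseen theorem. ∎

*Remark.* By the continuity-corrected Cornish–Fisher expansion, the Clopper–Pearson regions lie between bands with $h=(1-2\theta)(z^2-1)/6$ and $e=1\pm o(1)$. Their cost thus tends to 1 uniformly on compact sets.

We also need a smooth majorant of $s$. Let $\kappa$ be a translate of a Fejér kernel, viewed as a probability density on $[0,1]$. Its mean $\mu>0$ can be made arbitrarily small. Define
$$T(v)=\int_0^1s(v+u)\kappa(u)\,du-\tfrac12 .$$
This is a trigonometric polynomial with mean zero. Since $v+s(v)$ is nondecreasing, and $T+\frac12$ is an average of translates of $s$,
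$$s\le\tfrac12+\mu+T,\qquad E\,T(v+\nu\xi)\le\Gamma(p,\alpha)-\tfrac12. \tag{12}$$
For $\eta>0$, put
$$f(t)=T(K(t)+\eta),\qquad e=\tfrac12+\eta+\mu+f. \tag{13}$$
Then $K+e\ge\lceil K+\eta\rceil$. The band (10) thus contains at least $K+\eta$ integers, with midpoint $n\theta+h+O(1)$. By Lemma 1, it is exact on $I'$ for large $n$ provided that
$$\limsup_{n\to\infty}\ \sup_{\theta\in I'}zh^2/\sigma<\eta. \tag{14}$$

**Proof of Theorem 2.** (b) Take $h=0$ and $e$ as in (13). The band is exact and centred at $n\theta$, so it contains the acceptance region of the exact score test. Off $I'$, that region lies within $\sigma/\sqrt\alpha$ of $n\theta$ by Chebyshev's inequality. Lemma 4 and (12) give $c_n\le\Gamma+\eta+\mu+o(1)$, and $\eta$ and $\mu$ are arbitrarily small.

(a) We compare the given family with the reference regions $R_{\lceil K-\tau\rceil}$, which need not be exact. Let $F^R$ be the value of (4) for these regions.

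Let $g\le s$ be smooth and of period 1. The reference region contains the open band with $h=0$ and $e=g(K-\tau)-\tau$, because that band is centred at $n\theta$ and has length at most $\lceil K-\tau\rceil$. By Lemma 4,
$$F^R(p,z)-K(p,z)\ge E\,g(K(p,z)+\nu\xi)-o(1). \tag{15}$$

Fix $\varepsilon>0$. Such functions $g$ can converge boundedly to $s$ at every noninteger. We can therefore choose $g$, and a smooth function $W\ge0$ of period 1 and mean 1, so that at $(p_0,\alpha_0)$
$$E\,g(v+\nu\xi)\ge\Gamma(p_0,\alpha_0)-\varepsilon\quad\text{whenever }W(v)>0. \tag{16}$$

Take $w$ and $\Theta$ from Lemma 3. Let $z_0$ correspond to $\alpha_0$, and put $\omega(z)=1/\cosh((z-z_0)/\delta)$ and $\mathcal Z=\{z:|z-z_0|\le\delta\log^2n\}$. On $(0,1)\times\mathcal Z$, use the joint weight
$$d\Pi=w(p)\,\omega(z)\,W(K(p,z))\,dp\,dz .$$
Its mass is of order $\delta^2$, and its mass outside $\mathcal N_n$ is negligible. By (15) and (16), it suffices to prove
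$$\int F\,d\Pi\ge\int F^R\,d\Pi-o(\delta^2). \tag{17}$$

For $\theta\in\Theta$, divide the levels into strips
$$\mathcal Z_N=\{z:N-1+\tau<K(\theta,z)\le N+\tau\},$$
and keep those contained in $\mathcal Z$. Let $z_N$ be the left endpoint of $\mathcal Z_N$. Throughout this strip the reference region is $R_N$. By nestedness, the given region contains $A_N=A^\circ(\theta,z_N)$, and Lemma 2 gives $|A_N|\ge N$.

The strip gives the point $x$ the weight
$$m(x)=n\int_{\mathcal Z_N}\int_0^1w(p)\,\omega(z)\,W(K(p,z))\,P_p(x)\,dp\,dz .$$
Suppose that $|p-\theta|\le r_n$. As $z$ crosses the strip, $K(p,z)$ increases linearly by $\sigma(p)/\sigma(\theta)=1+O(r_n)$. The oscillation of $W$ therefore averages out:
$$\int_{\mathcal Z_N}W(K(p,z))\,dz=\frac{1+O(r_n)}{2\sigma(\theta)} .$$
Using (7) as in Lemma 3, we obtain on the window
$$m(x)=m_0\{1+O(r_n/\delta)\},\qquad m_0=\frac{w(\theta)\omega(z_N)}{2\sigma(\theta)} .$$
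Lemma 2 now gives $m(A_N)\ge m(R_N)-o(m_0)$. Since $\int_\Theta\sum_Nm_0\,d\theta=O(\delta^2)$,
$$\int F\,d\Pi\ge\int_\Theta\sum_Nm(R_N)\,d\theta-o(\delta^2).$$

The integral on the right differs negligibly from $\int F^Rd\Pi$. Indeed, $\omega$ is negligible on the omitted strips. If $\theta\notin\Theta$, then $p$ is at distance at least $\frac12\delta\log^2n$ from $p_0$ or from $\theta$, so that $w(p)$ or $P_p(R_N)$ is negligible. This proves (17). ∎

**Lemma 5.** *For real $v$ and an integer $b\ge1$, let*
$$G(u)=\frac1b\int_0^u\{s(b(v-x^2))-\tfrac12\}\,dx.$$
*Then $G$ is odd and $|G|\le(18b^3)^{-1/2}$. For $u\ge0$, $G(u)=G(\infty)+O(1/(1+u))$ with an absolute constant.*

*Proof.* By rescaling, we may take $b=1$. Put $Q(r)=\int_0^r\{s(v-x)-\frac12\}dx$. Over a period, the integrand is uniformly distributed on $[-\frac12,\frac12]$. Hence
$$|Q(r)|\le Q^*(r):=\int_0^r(\tfrac12-x)_+\,dx\le\tfrac18 .$$
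For $u>0$, integration by parts gives
$$G(u)=\frac{Q(u^2)}{2u}+\int_0^{u^2}\frac{Q(r)}{4r^{3/2}}\,dr .$$
This yields the behaviour at infinity. Replacing $Q$ by $Q^*$ and reversing the integration by parts gives
$$|G|\le\int_0^{1/2}\frac{1/2-r}{2\sqrt r}\,dr=18^{-1/2}.\qquad∎$$

**Proof of Theorem 3.** We use displacements to link acceptance regions one interval length apart. The same link underlies the Push algorithm of Asparouhov and Lorden for fixed-width intervals (Bartroff and Chakraborty, 2025).

*Construction.* Let $\chi(\theta)\in[0,1]$ be smooth with compact support in $(0,1)$. Choose
$$\eta>\sup_{p\in\operatorname{supp}\chi}\frac1{72z^2pq\,b(p)^3}. \tag{18}$$
Take $f$ and $e$ from (13). For a large constant $\Lambda$, put $J=\lceil\Lambda n^{1/4}\rceil$ and
$$h_0(t)=\frac1{2J}\sum_{i=1}^J\sum_{j=1}^i\{f(t-j)-f(t+j)\},\qquad h(t)=\chi(\theta(t))\,h_0(t).$$
Use the bands (10) on $I'$ and the exact regions $|x-n\theta|\le\sigma/\sqrt\alpha$ elsewhere. Then take the monotone hull.

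Clearly $h,h'=O(n^{1/4})$. Telescoping gives
$$h_0(t+\tfrac12)-h_0(t-\tfrac12)=\bar f(t)-f_J(t),$$
where
$$f_J(t)=\frac1{2J}\sum_{i=1}^J\{f(t-\tfrac12-i)+f(t+\tfrac12+i)\}.$$
Since $d\theta/dt=O(n^{-1/2})$, we have $D,D'=O(1)$ and
$$D=\tfrac12+\eta+\mu+(1-\chi)\bar f+\chi f_J+O(n^{-1/4}). \tag{19}$$

*Size of the displacement.* Along any subsequence, consider points $t=t(n)$ with $\theta(t)\to p_0\in\operatorname{supp}\chi$. Put $a=2z^2(1-2p_0)$ and $b=b(p_0)$. Define $\zeta$ and $\lambda>0$ by $K'(t)=a+\zeta$ and $K''(t)=-2/\lambda^2$. By (8), $\zeta\to0$, $\lambda\asymp n^{1/4}$ and
$$\frac{z\lambda^2}\sigma\to\frac1{4z^2p_0(1-p_0)}. \tag{20}$$
For $|j|\le J+1$,
$$K(t+j)=K(t)+(a+\zeta)j-j^2/\lambda^2+O(n^{-1/4}).$$
Dropping the remainder changes any partial sum of the $f(t+j)$ by $O(1)$.

We use two standard facts about $\sum e^{2\pi \mathrm i\varphi(j)}$ over an interval on which $\varphi'$ is continuous and monotone.

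- If $\varphi'$ stays a fixed distance from the integers, the sum is $O(1)$. This is the Kusmin–Landau inequality (Graham and Kolesnik, 1991, Theorem 2.1).
- If $|\varphi'|\le1/2$, the sum equals the corresponding integral up to $O(1)$ (Titchmarsh, 1986, Lemma 4.8).

The polynomial $T$ has finitely many frequencies $k$. Apply the first fact when $ka\notin\mathbb Z$. When $ka\in\mathbb Z$, remove the integer $kaj$ from the phase and apply the second.

If $b=\infty$, all partial sums are $O(1)$, and we set $G=0$ below. Otherwise the surviving frequencies form
$$T_b(v)=\frac1b\sum_{i=0}^{b-1}T(v+i/b).$$
The identity $\sum_{i=0}^{b-1}\{s(v+i/b)-\frac12\}=s(bv)-\frac12$ shows that $T_b$ is an average of translates of $\{s(bv)-\frac12\}/b$. Put $u_0=-\zeta\lambda/2$ and
$$G(u)=\int_0^uT_b(K(t)+\eta+u_0^2-x^2)\,dx .$$
This function satisfies the conclusions of Lemma 5. Completing the square gives, uniformly for $-J-1\le i<i'\le J$,
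$$\sum_{j=i+1}^{i'}f(t+j)=\lambda\{G(u_0+i'/\lambda)-G(u_0+i/\lambda)\}+O(1). \tag{21}$$

Let $L=J/\lambda\asymp\Lambda$. From now on, $C$ does not depend on $\Lambda$. Applying (21) at $t\pm\frac12$ gives $|f_J(t)|\le C/\Lambda+o(1)$. Applying it at $t$ gives
$$\frac{h_0(t)}\lambda=G(u_0)-\frac1{2L}\int_{u_0-L}^{u_0+L}G+o(1).$$
By oddness we may assume that $u_0\ge0$. The mean on the right then equals
$$\frac1{2L}\int_{|L-u_0|}^{L+u_0}G=G(\infty)\min(1,u_0/L)+O(L^{-1}\log L).$$
If $u_0\le\sqrt L$, this is $O(L^{-1/2})$. If $u_0>\sqrt L$, then $G(u_0)=G(\infty)+O(L^{-1/2})$. In both cases,
$$|h_0(t)|/\lambda\le(18b^3)^{-1/2}+C\Lambda^{-1/2}+o(1).$$

*Conclusion.* The subsequence was arbitrary. Compactness, (18) and (20) therefore give (14) when $\Lambda$ is large, so the interval is exact for large $n$. By Lemma 4, (12) and (19), uniformly on $I$,
$$c_n(p,\alpha)\le\tfrac12+\eta+\mu+(1-\chi(p))\big(\Gamma(p,\alpha)-\tfrac12\big)+C/\Lambda+o(1).$$
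The terms $\mu$ and $C/\Lambda$ can be made arbitrarily small.

For (2), take $\chi=1$ on $[\frac13,\frac23]$ and let its support shrink to that interval, on which $72pq\ge16$. Outside it $|\nu|\ge z/3$, so (1) bounds $\Gamma-\frac12$ by the series in (2).

For (3), take $\chi=1$ near $p$ and let its support shrink to $p$. Since $b(p')\to\infty$ as $p'\to p$ with $p'\ne p$, the supremum in (18) tends to its value at $p$. ∎

**Proof of Theorem 4.** Consider any sequence of exact sets at level $1-\alpha$. Put $N=\lceil K-\tau\rceil$ and $k=|A^\circ|-N$. By Lemma 2, $k\ge0$.

Let $p_0\ne1/2$. Lemmas 2 and 3 give
$$\int w(p)\,c_n(p,\alpha)\,dp\ge\int_\Theta w(\theta)\,s(K-\tau)\,d\theta-o(\delta).$$
On $\Theta$, each period of $s(K-\tau)$ has length of order $n^{-1/2}$. Over such a period, $w$ and $\partial K/\partial\theta$ change by a factor $1+o(1)$. The weighted mean of $s(K-\tau)$ thus tends to $1/2$, so $V(p_0,\alpha)\ge1/2$.

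Now let $p_0=1/2$. The sequence $z\sqrt n$ tends to infinity with increments tending to zero. We may therefore restrict to a subsequence on which its fractional part tends to $1/2$. Put $u=\sqrt{2z}\,n^{1/4}(\theta-\frac12)$. Then $K=z\sqrt n-u^2+O(u^4n^{-1/2})$, so for almost every $u$,
$$s(K-\tau)\to s_*(u):=s(\tfrac12-u^2).$$

We choose a prior that changes only where $s_*$ is small, because a region of minimal size can hardly be displaced there. Let $0<\varepsilon<1/2$. Let $\psi\not\equiv0$ be smooth, with values in $[0,1]$ and support in $(0,\varepsilon)$. Define
$$\ell(u)=-\varepsilon\operatorname{sgn}(u)\,\psi(s_*(u)),\qquad H(u)=\exp\int_0^u\ell,\qquad w(\theta)=H(u).$$
The function $H$ is even and equals 1 for $u^2\le1/2$. It is nonincreasing in $|u|$ and decays exponentially. Also $\ell'=O(1+|u|)$ and $\int H|\ell|=2$. The range $|u|>\log^2n$ makes a negligible contribution, as in the proof of (17).

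For $|u|\le\log^2n$ and $x$ in the window, Taylor expansion and (7) give
$$|\tilde w(x)/H(u)-1|\le\big(Cn^{-1/4}|\ell(u)|+n^{-1/3}\big)(1+|y|).$$
Here and below, $C$ is independent of $\varepsilon$, and $n$ is large depending on $\varepsilon$. Since $\mathcal E\le k+s(K-\tau)$, inequality (6) yields
$$\begin{aligned}\tilde w(A^\circ)-\tilde w(R_N)&\ge H\big\{k/2-C|\ell|\sqrt k-C|\ell|\sqrt{s(K-\tau)}-o(1)\big\}\\&\ge-H\big\{C\ell^2+C|\ell|\sqrt{s(K-\tau)}+o(1)\big\}.\end{aligned}$$
We have $|\ell|\le\varepsilon$, and $s_*<\varepsilon$ wherever $\ell\ne0$. By dominated convergence, the integral of the last line over $u$ is at least $-C\sqrt\varepsilon-o(1)$.

Apply (15) to the reference regions, noting that $\nu\to0$, and then let $g$ converge to $s$. Along the subsequence, this gives
$$\liminf\int H\,(c_n-\tfrac12)\,du\ge\int H\,(s_*-\tfrac12)\,du-C\sqrt\varepsilon. \tag{22}$$

The periodic function $Q(r)=\int_0^r\{s(\frac12-x)-\frac12\}dx$ is nonnegative and equals $r^2/2$ on $[0,\frac12]$. Substituting $r=u^2$ and integrating by parts,
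$$\int H\,(s_*-\tfrac12)\,du=\int_0^\infty Q(r)\,d\Big(-\frac{H(\sqrt r)}{\sqrt r}\Big)\ge\int_0^{1/2}\frac{\sqrt r}4\,dr=\frac1{12\sqrt2}.$$
For small $\varepsilon$, the right side of (22) is therefore positive. Since $\int H<\infty$ and the prior has negligible mass outside any fixed neighbourhood of $1/2$, we conclude that $V(1/2,\alpha)>1/2$. ∎
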